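# Fewer Tokens Than Edges: Near-Optimal Chain-of-Thought Complexity for Directed Reachability at Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper shows that a self-consistent bounded-attention prefix oracle with no prefix bits and one retrieved token per step, a $(0,1)$-cBAPO-CoT, decides directed reachability on $n$ vertices and $m$ edge tokens within $3m+2$ chain-of-thought tokens. Its matching lower bound comes from sparse graphs. We show that linear dependence on $m$ is not optimal on dense graphs. With the same bandwidths and an alphabet of the same order, $O(n^2\log\log n/\log^2 n)$ tokens suffice for every $m$, and this is optimal up to the factor $\log\log n$. We also reduce $3m+2$ to $2m+2$ and to $m+O(nm^{1/3})$. The leading constant one is optimal when $m=\omega(n^{3/2})$ and $m$ is at most a small constant times $n^2/\log^2 n$. The dense construction prefetches edges under row and column quotas, and it uses the context length to supply address bits that do not fit in a token. With one unrestricted prefix bit, and split invariance required only along legal rollouts, the same search needs $O(n^{7/4})$ tokens.

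## 1 Introduction

Every chain-of-thought (CoT) token costs a decoding step and lengthens the context for all later steps. The bounded-attention prefix oracle (BAPO) model lets one ask how many such tokens a problem requires (Schnabel et al., 2025). At each step, only $a$ summary bits and $b$ retrieved tokens may cross an arbitrary cut of the context.

For directed reachability, Tomlinson et al. (2026) proved an $\Omega(m)$ lower bound and an $O(n^2)$ upper bound in the self-consistent variant, cBAPO. Anonymous (2026) then obtained $3m+2$ tokens at bandwidths $(0,1)$. This settles the order of growth after taking the worst case over $n$. The hard instances, however, have $n=m+O(1)$ vertices, so they say little about denser graphs. On those graphs, both constructions can spend at least one token on every edge.

One retrieval can instead certify that a whole rectangle of the adjacency matrix is empty. A rectangle with about $\log n$ nearby rows and $\log n$ nearby columns has an $O(\log n)$-bit description, which suggests a saving of $\log^2 n$. There are two obstacles.

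First, graph search may reach vertices one at a time, leaving only one row to test. We therefore process rows before they are known to be reachable, and use two quotas to keep this speculation from reading too many edges. Second, an alphabet of size $O(n^2)$ cannot name all the rectangles we need. We schedule the tests so that part of each name is determined by the context length.

**Main result.** Let $c_{a,b}(n,m)$ be the optimal worst-case token count of an $(a,b)$-cBAPO-CoT for reachability. For all $n\ge4$ and $m\ge1$, we prove

$$c_{0,1}(n,m)\le\min\left\{2m+2,\;\; m+O(nm^{1/3}),\;\; O\!\left(\frac{n^2\log\log n}{\log^2 n}\right)\right\}.\tag{1}$$

The constructions are deterministic and allow any edge order, self-loops, and repeated edges. To measure their quality, we include a short adversary argument giving, for large $n$,

$$c_{0,1}(n,m)\ge\min\left\{m-2,\;\frac{n^2}{1800\log^2 n}\right\}-1.\tag{2}$$

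**Contributions.** We give four constructions.

(i) A $(0,1)$-cBAPO-CoT uses $O(n^2\log\log n/\log^2 n)$ tokens regardless of $m$ (Theorem 10). On dense graphs this is $o(m)$.

(ii) A $(0,1)$-cBAPO-CoT uses $m+O(nm^{1/3})$ tokens (Theorem 5). This attains the exact leading constant over a polynomial range of densities.

(iii) A $(0,1)$-cBAPO-CoT uses at most $2m+2$ tokens at every size (Theorem 4).

(iv) A $(1,1)$-BAPO-CoT, without self-consistency and correct along legal rollouts, uses $O(n^{7/4})$ tokens (Theorem 13). The earlier constructions give $O(\min\{m,n^2\})$ in that setting.

## 2 Related Work and Problem Provenance

### 2.1 BAPO token complexity

The closest work is Anonymous (2026). We reuse its split-merge argument, its enumeration of neighbors by predecessor attention, and its recovery of a DFS continuation from an earlier token. Theorem 4 compresses that paper's threaded DFS. Our other constructions use different searches.

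Tomlinson et al. (2026) describe their $O(n^2)$ bound as tight with $\Omega(m)$ when $m=\Theta(n^2)$. Theorem 10 shows that the complexity at that density is $o(n^2)$. Their lower-bound theorem, which uses sparse instances, is unaffected. Theorem 13 applies a local form of their input-doubling argument.

### 2.2 Transformer and CoT expressivity

Reading memory by attending to the latest write is a standard simulation device (Merrill & Sabharwal, 2024). Li et al. (2026) simulate word RAMs by CoT transformers with polylogarithmic overhead. Lemma 3 is the simpler counterpart for oracle attention. Our adversary treats hard attention as a walk down a priority list, as in the lower bounds of Barceló et al. (2025) and Tomlinson et al. (2026).

### 2.3 Graph search in dense graphs

Saving logarithmic factors by handling small blocks at once goes back to Arlazarov et al. (1970). Packing sparse subsets into words appears, for example, in Chan (2015). Cheriyan & Mehlhorn (1996) perform graph search in $O(n^2/\log n)$ time with logarithmic words, given a compressed adjacency matrix. Our input is an uncompressed edge list, and we save almost two logarithmic factors. Larsen & Williams (2017) exploit empty submatrices for online matrix–vector multiplication.

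Our row quota is related to Spencer's (1997) parallel search, where stored lists of nearby vertices guarantee progress in each round. It also resembles the postponement of high-degree vertices in the cut-query algorithm of Bals et al. (2026). Their oracle counts edges across arbitrary cuts, whereas our tests only detect edges in rectangles with short descriptions.

## 3 Model and Notation

### 3.1 Score-BAPO

We follow the definitions of Anonymous (2026). A split $0\le k<N$ divides a context $y\in\Gamma^N$ into a prefix $y_{1:k}$ and a suffix $z=y_{k+1:N}$. An $(a,b)$-BAPO consists of three arbitrary functions:

- a prefix oracle $f(y_{1:k})\in\{0,1\}^a$;
- a score $g(z,k,y_i,i)\in[0,1]$ for each prefix position $i$;
- a suffix oracle $h(f(y_{1:k}),G,z,k)\in\Gamma$.

Here $G$ is any set of at most $b$ positive-score prefix pairs $(y_i,i)$ with maximum total score. The output of $h$ must be the same for all splits and all valid $G$.

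A BAPO-CoT appends this output to the context and repeats until it emits HALT. The token before HALT is the answer. We count all generated tokens except HALT. A cBAPO also requires $f$ to be BAPO-consistent, which is automatic when $a=0$.

### 3.2 Reachability encoding

An input is $e_1\cdots e_m\,s\,t$, with $e_i\in[n]^2$ and $s,t\in[n]$. Let $E$ be its set of distinct edges, so $|E|\le\min\{m,n^2\}$. We call the tail of an edge its *row* and the head its *column*.

Machines may depend on $(n,m)$. Their alphabets satisfy $|\Gamma|\le C_0n^2$. One absolute constant $C_0$ suffices for all our constructions, and the lower bound holds for every fixed $C_0$. Logarithms have base two.

## 4 Lookup Rules and Word Programs

**Definition 1.** *A lookup rule gives each position $i\le N$ a nonnegative integer priority that depends only on $(y_N,N,y_i,i)$. The winner is the rightmost position of maximum positive priority, if there is one. The next token is a function of $y_N$, $N$, and the winning token and position, or their absence.*

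**Lemma 2** (split-merge, after Anonymous, 2026). *Every lookup rule is computed on all nonempty contexts by a $(0,1)$-cBAPO.*

*Proof.* The suffix side knows $y_N$ and $N=k+|z|$. Let $D$ be the largest priority possible for these values. Give score zero to priority zero. Give score

$$\frac{(N+1)\omega+i}{(N+1)(D+1)}$$

to priority $\omega>0$ at position $i$. Positive scores at different positions are distinct, so $G$ holds the best prefix candidate if one exists. The suffix oracle recomputes its score and compares it with the suffix candidates. This identifies the winner for every split. □

In all our rules, YES, NO, and HALT are followed by HALT. Any unspecified case outputs NO.

A *word program* is a fixed RAM program with $O(n)$ cells, initially zero, that hold nonnegative integers of magnitude $O(n)$. A constant number of cells serve as registers. The program also has a set $H\subseteq[n]^2$, initially empty. An instruction may:

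- apply a word-valued function, possibly depending on $(n,m)$, to two registers;
- load or store indirectly, branch on a register, or answer;
- read $s$ or $t$, or test whether $(u,v)\in E$;
- insert $(u,v)$ into $H$;
- find the largest out-neighbor or in-neighbor of $u$ in $H$ that is below $j$.

**Lemma 3.** *A word program is executed by a lookup rule with an alphabet of size $O(n^2)$ and $O(1)$ tokens per instruction.*

*Proof.* Use tokens $\langle c,\alpha,\beta\rangle$, where $\alpha,\beta$ are words and $c$ is one of constantly many control states. A context ending in a node token is followed by the initial control token.

Some control states are *store states*. Their tokens record that cell $\alpha$ now contains $\beta$. Others are *pair states*, whose tokens record that $(\alpha,\beta)\in H$. To load a cell, give priority one to the store tokens with its address. The latest write wins, and the absence of a winner means zero. The other word of the current token can be carried through this step.

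An instruction first loads its at most two operands into the word fields. Their register addresses are part of the control state. It then makes at most one further lookup, and finishes by emitting a store token, a pair token, a jump, or an answer.

The vertices $s,t$ are found by position. An edge test gives priority one to matching input tokens. An out-neighbor query gives priority $v$ to pair tokens $(u,v)$ with $v<j$, and an in-neighbor query is symmetric. □

With additional control states, any step allowed by Definition 1 can be inserted between instructions. Sections 5.2 and 8 use such steps.

## 5 Reducing the Cost per Edge

### 5.1 Two tokens per edge

The three-token construction checks a vertex and records its discovery in separate steps. We let the first arrival at a vertex serve as its record.

**Theorem 4.** *A $(0,1)$-cBAPO-CoT decides reachability within $2|E|+2\le2m+2$ tokens.*

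*Proof.* Use arrival tokens $A_{u,v}$ and return tokens $S_{u,v}$, where $0\le u\le n$ and $v\in[n]$. Identify each $S_{0,v}$ with NO. The first step retrieves $s$ and emits $A_{0,s}$. Later steps follow the table, which lists candidates in decreasing priority.

| Last token | Winner | Next token |
|---|---|---|
| $A_{u,v}$ | position $m+2$, if it holds $v$ | YES |
| | a token $A_{p,v}$ at a position below $N$ | $S_{u,v}$ |
| | an input edge $(v,v')$, larger $v'$ first | $A_{v,v'}$ |
| | none | $S_{u,v}$ |
| $S_{u,j}$ | an input edge $(u,v')$ with $v'<j$, larger $v'$ first | $A_{u,v'}$ |
| | a token $A_{p,u}$, earlier positions first | $S_{p,u}$ |

Consider the recursive procedure $\mathrm{Visit}(u,v)$. It emits $A_{u,v}$ and stops the whole search with YES if $v=t$. If this is the first arrival at $v$, it calls $\mathrm{Visit}(v,v')$ for each distinct out-neighbor $v'$ in decreasing order. Finally it emits $S_{u,v}$.

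The table generates the trace of $\mathrm{Visit}(0,s)$. Its first four rows are the possible continuations of an arrival. After $S_{u,j}$, control returns to the loop of the first call that arrived at $u$. That loop either takes the next neighbor below $j$ or closes the call, whose first argument is stored in the earliest $A_{p,u}$. These are the last two rows.

The procedure is depth-first search, so its answer is correct. It makes at most $|E|+1$ calls, each emitting at most two tokens. □

### 5.2 One token per edge

To check an edge and fetch its successor in one lookup, we want a token that is present only while the edge's head is unreached. The context does not allow deletions. We instead use flags that expire, and bound the cost of outdated flags.

**Theorem 5.** *For $m\ge1$, we have $c_{0,1}(n,m)\le m+O(nm^{1/3})$.*

*Proof.* Put $M=\min\{m,n^2\}$. If $M<n^{3/2}$, Theorem 4 gives at most $M+nM^{1/3}+2$ tokens. Otherwise put $L=\lceil CM^{2/3}\rceil\ge Cn$, where $C$ is a large constant.

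Run breadth-first search from $s$ as a word program, with a queue and an array marking reached vertices. To process a vertex $u$, set $j=n+1$ and repeat the following steps.

1. *Refresh.* Look for a *stamp* token in the last $L$ positions. If there is none, emit a stamp and then a *flag* for each unreached vertex. Stamps and flags are program tokens with their own control states.
2. *Scan.* Emit $\langle\mathrm{enter},u,j\rangle$. From a token $\langle c,u,j\rangle$ with $c\in\{\mathrm{enter},\mathrm{scan}\}$ at position $N$, exit with a *pause* if $L$ divides $N$. Otherwise make one lookup.
   - If $c=\mathrm{scan}$, flags for $j$ in the last $3L$ positions have top priority. If one wins, exit with an *alarm*.
   - Input edges $(u,v)$ with $v<j$ come next, larger $v$ first. If one wins, emit $\langle\mathrm{scan},u,v\rangle$ and continue scanning.
   - If there is no winner, exit with an *end*.

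   An exit is a store token that saves the current $j$ and records the cause in its control state.
3. *Update.* If $j\le n$ and $j$ is unreached, mark and enqueue it. After an end, move to the next vertex of the queue.

When the queue is exhausted, answer whether $t$ is marked.

*Correctness.* For large $C$, step 1 and the entry into step 2 take at most $L$ tokens. The latest stamp is therefore at most $2L$ positions before the enter token. A scan reaches a multiple of $L$ within fewer than $L$ further positions. So throughout the scan, the flags of the latest refresh lie in the last $3L$ positions.

Every currently unreached vertex has such a flag. Hence a scan token whose head is unreached causes an alarm or a pause, and step 3 marks that head. Apart from $s$, only heads of scanned edges are marked. Thus the program performs breadth-first search.

*Token count.* Consider the first $T$ generated tokens, and let $X$ be the number of alarms among them. Each distinct edge produces at most one scan token. There are at most $n$ ends, at most $T/L+1$ pauses, and at most $T/L+1$ refreshes. Therefore

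$$T\le|E|+O\bigl(X+n(T/L+1)\bigr).\tag{3}$$

Cut the rollout into windows of $L$ tokens. Let $r_i$ be the number of distinct rows scanned in window $i$. Let $k_i$ be the number of vertices marked in windows $i-3,\dots,i+1$.

Suppose the scan token of $(u,v)$ lies in window $i$ and causes an alarm. Then $v$ was unreached at some point in the preceding $3L$ positions, and it is marked by the end of the next update. So $v$ is counted by $k_i$. The number of alarms caused in window $i$ is consequently at most

$$\min\{L,r_ik_i\}\le\sqrt{Lr_ik_i}\le\tfrac12\sqrt L\,(r_i+k_i).$$

Rows are processed one after another. Over the windows meeting the first $T$ tokens, we thus have $\sum_i r_i\le n+T/L+1$ and $\sum_i k_i\le5n$. Equation (3) becomes

$$T\le M+C'\left(n\sqrt L+\frac{Tn}{L}+\frac{T}{\sqrt L}\right),\tag{4}$$

with $C'$ independent of $C$.

Choose $C$ so that $C'(1/C+1/\sqrt C)\le1/2$. Then $T=O(M+nM^{1/3})=O(M)$, so the rollout terminates. Substituting $T=O(M)$ into Equation (4) gives

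$$T\le M+O(nM^{1/3}+M^{2/3})=M+O(nM^{1/3}).\qquad\square$$

## 6 The Two-Quota Search

We now describe a search that avoids reading most edges of a dense graph. It has four positive integer parameters: a strip width $W$, a packet size $r$, a row quota $K$, and a column quota $Q$. They satisfy

$$W\le K\le n,\qquad r\le Q\le n,\qquad rW\le n.\tag{5}$$

Partition the columns into $q=\lceil n/W\rceil$ consecutive *strips* of width $W$, the last possibly shorter.

### 6.1 Search state

The search maintains a reached set $R$, initially $\{s\}$, and a set of stored edges $H\subseteq E$, initially empty. Every vertex $u$, reached or not, has a pointer $p(u)$ to its next strip, initially $1$. It is *complete* when $p(u)=q+1$. Define

$$\mathrm{out}(u)=|\{v\notin R:(u,v)\in H\}|,\qquad \mathrm{in}(v)=|\{u:(u,v)\in H\}|.$$

A vertex $v\notin R$ is *open* if $\mathrm{in}(v)<Q$ and *blocked* otherwise.

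A *packet* is a nonempty set of at most $r$ rows. The subroutine $\mathrm{List}(P,\sigma)$ returns all edges from the packet $P$ to the currently open columns of strip $\sigma$. By Equation (5), its output fits in $O(n)$ cells. Sections 8 and 10 give two implementations.

### 6.2 Phases

**Algorithm 1: One phase of the search**

1. *Prefetch.* For $\sigma=1,\dots,q$, split
$$Z_\sigma=\{u:p(u)=\sigma,\ \mathrm{out}(u)<K\}$$
into packets. For each packet $P$ in turn, add $\mathrm{List}(P,\sigma)$ to $H$, update the counters, and set $p(u)=\sigma+1$ for all $u\in P$.
2. *Expand.* While $R$ contains a complete vertex $u$ that has not been expanded, expand it as follows. Add its out-neighbors in $H$ to $R$. Then, for each blocked $v$, test whether $(u,v)\in E$, and add $v$ to $R$ if so.
3. *Advance.* If every vertex of $R$ has been expanded, stop and answer whether $t\in R$. Otherwise choose an unexpanded $u\in R$, add its out-neighbors in $H$ to $R$, and begin a new phase.

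The row quota guarantees progress when the search meets an incomplete row. The column quota limits the number of stored edges. Together, they limit the number of blocked columns.

## 7 Correctness and Size Bounds

**Lemma 6.** *The search stops within $n/K+1$ phases. At that point, $R$ is the set of vertices reachable from $s$.*

*Proof.* Vertices join $R$ only along edges from $R$, so all are reachable.

Suppose $u$ is expanded and $(u,v)\in E$. Since $u$ is complete, it belonged to a packet listed against the strip of $v$. If $v$ was open at that time, then $(u,v)\in H$. Otherwise $v$ was blocked or reached. A blocked vertex stays blocked until it is reached, because $\mathrm{in}(v)$ never decreases. In every case, $v\in R$ after the expansion of $u$. Hence the final $R$ is closed under outgoing edges.

In a nonfinal phase, the vertex $u$ chosen in step 3 is incomplete. Its pointer stopped at some $\sigma\le q$ during that phase's prefetch, which requires $\mathrm{out}(u)\ge K$. The set $R$ does not change during a prefetch. So $u$ had at least $K$ out-neighbors in $H$ outside $R$ when step 1 ended. All of them are in $R$ after step 3. Each nonfinal phase thus reaches at least $K$ new vertices. □

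**Lemma 7.** *At all times, $|H|\le2nQ$ and at most $2nK/Q$ vertices are blocked. The total size of all sets $Z_\sigma$, over all phases, is at most $nq$.*

*Proof.* A call to List increases $\mathrm{in}(v)$ only if it was below $Q$, and by at most $r\le Q$. Thus $\mathrm{in}(v)\le2Q$, and summing over $v$ bounds $|H|$.

Likewise, a call increases $\mathrm{out}(u)$ only if it was below $K$, and by at most $W\le K$. Counting the stored edges with unreached heads in two ways gives

$$Q\cdot|\{v:v\text{ is blocked}\}|\le\sum_{v\notin R}\mathrm{in}(v)=\sum_u\mathrm{out}(u)\le2nK.$$

Finally, each appearance of $u$ in a set $Z_\sigma$ advances $p(u)$, which happens at most $q$ times. □

**Lemma 8.** *Apart from forming packets and calling List, the search is a word program that executes*

$$O\!\left(\frac{n^2}{W}+nQ+\frac{n^2K}{Q}\right)\tag{6}$$

*instructions.*

*Proof.* Keep pointers, counters, and status bits in arrays. When $v$ joins $R$, enumerate its in-neighbors in $H$ and decrement their out-counters. Insertions into $H$, these decrements, and the enumeration of out-neighbors during expansions cost $O(n+|H|)=O(nQ)$ in total.

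At the start of a phase, place the rows with $\mathrm{out}(u)<K$ in linked lists indexed by $p(u)$. After a row is processed, move it to the next list if it is still below its quota. Out-counters do not decrease during a prefetch, so these lists are exactly the sets $Z_\sigma$. The moves cost $O(nq)=O(n^2/W)$ overall.

At the start of step 2, list the blocked vertices and enqueue the complete, reached, unexpanded vertices. Enqueue further complete vertices as they join $R$. No vertex becomes blocked during step 2. Each expansion therefore traverses a list of at most $2nK/Q$ vertices, and each vertex is expanded at most once. These traversals cost $O(n^2K/Q)$.

Building the lists and performing step 3 cost $O(n)$ per phase. By Lemma 6, their total is $O(n^2/K)=O(n^2/W)$. □

## 8 Clock-Addressed Rectangle Attention

For large $n$, set

$$w=\left\lfloor\frac{\log n}{4}\right\rfloor,\quad B=4^w,\quad W=wB,\quad r=\left\lfloor\frac{w}{8\log w}\right\rfloor,\quad K=\left\lceil\frac{n}{w^6}\right\rceil,\quad Q=\left\lceil\frac{n}{w^4}\right\rceil.\tag{7}$$

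Then $\sqrt n/4\le B\le\sqrt n$, Equation (5) holds, and $qB=O(n/w)$.

**Rows.** Partition the rows into consecutive *bands* of length $w^7$, and require each packet to lie in one band. A packet is specified by its band index $\alpha$ and an $r$-digit code $\kappa$ in base $w^7+1$. The digits list its offsets in the band, padded with zeros. Hence

$$\kappa<(w^7+1)^r\le w^{8r}\le2^w.$$

**Columns.** Divide each strip into $B$ *blocks* of $w$ columns, numbered $0,\dots,B-1$. Pad the last strip with columns that are never open. For each block, keep a cell holding the $w$-bit mask $\mu$ of its open columns. A column ceases to be open at most once, so initializing and maintaining all masks costs $O(n)$ instructions.

The triple $(\sigma,\kappa,\mu)$ has at most $q4^w=qB=O(n)$ values and fits in one word. A single token can therefore hold $(\alpha,\sigma,\kappa,\mu)$. It has no room for the block number, which we take from the context length.

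**Lemma 9.** *With these parameters, a call to List that returns $\ell$ edges takes $O(B+w^2\ell)$ tokens.*

*Proof.* Compute $\alpha$ and the packed pair $(\sigma,\kappa)$ in $O(r)$ instructions, and place them in two registers. Emit idle tokens until the context length is a multiple of $4B$.

For the next $4B$ steps, write $j=\lfloor N/4\rfloor\bmod B$, where $N$ is the current context length. Act according to $N\bmod4$.

| $N\bmod4$ | Lookup | Emitted token |
|---|---|---|
| 0 | the first register | holds $\alpha$ |
| 1 | the second register | holds $\alpha$ and $(\sigma,\kappa)$ |
| 2 | the mask of block $j$ of strip $\sigma$ | holds $\alpha$ and $(\sigma,\kappa,\mu)$ |
| 3 | any input edge from packet $(\alpha,\kappa)$ to a column selected by $\mu$ in block $j$ of strip $\sigma$ | stores in cell $\mathrm{Hit}[j]$ whether there was a winner |

Each step depends only on the last token, $N$, and the winner, as Definition 1 requires. The last step recognizes $j=B-1$ and returns control to the program. Including the wait, this takes $O(B)$ tokens.

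Now read the $B$ cells $\mathrm{Hit}[j]$. For each block with a hit, test individually all pairs consisting of a packet row and an open column of that block. There are at most $rw\le w^2$ such pairs, and at least one is an edge. So at most $\ell$ blocks need this treatment. □

## 9 Token Complexity

**Theorem 10.** *For all $n\ge4$ and all $m$,*

$$c_{0,1}(n,m)=O\!\left(\frac{n^2\log\log n}{\log^2 n}\right).$$

*Proof.* Theorem 4 covers bounded $n$, since $|E|\le n^2$. For large $n$, run the two-quota search with the parameters of Equation (7). It is correct by Lemma 6. By Lemmas 2, 3, 8, and 9, it is a $(0,1)$-cBAPO-CoT with an alphabet of size $O(n^2)$.

Split $Z_\sigma$ by marking its rows and passing once through $[n]$, leaving at most one underfull packet per band. This costs $O(n)$ instructions and produces at most $|Z_\sigma|/r+\lceil n/w^7\rceil$ packets. There are at most $w^6+1$ phases. By Lemma 7, the total number of packets is at most

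$$\frac{nq}{r}+(w^6+1)\,q\left\lceil\frac{n}{w^7}\right\rceil=O\!\left(\frac{nq}{r}\right).$$

The token count has four parts.

| Part | Tokens |
|---|---|
| Fixed cost of calls to List | $O(Bnq/r)=O(n^2\log w/w^2)$ |
| Returned edges | $O(w^2nQ)=O(n^2/w^2)$ |
| Forming packets | $O(w^6qn)=O(w^5n^{3/2})$ |
| Masks and Equation (6) | $O(n^2/w^2)$ |

The second line uses Lemma 7 and the fact that no edge is returned twice. Since $w=\Theta(\log n)$, the claim follows. □

### 9.1 Near-optimality at zero prefix bandwidth

At the split just before the last token, a machine has only polynomially many score functions. We use a random two-coloring to ensure that no lookup excludes many crossing edges at a given position without also reaching a noncrossing one.

**Proposition 11.** *Fix $b\ge1$ and $C_0$. For all sufficiently large $n$ and all $m$,*

$$c_{0,b}(n,m)\ge\min\left\{\frac{m-2}{b},\;\frac{n^2}{1800\log^2 n}\right\}-1.$$

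*This holds even if split invariance is required only along rollouts from legal inputs.*

*Proof.* Suppose a correct machine always uses at most $T$ tokens, where

$$b(T+1)\le m-3,\qquad T+1<\frac{n^2}{1800\log^2 n}.\tag{8}$$

We use only the split $k=N-1$. For each last token $\gamma$ and length $N$, list the positive-score pairs $(\gamma',i)\in\Gamma\times[N-1]$ in decreasing order of score, with ties broken in a fixed way. The first $b$ listed pairs that occur in the context, or all of them if there are fewer, form a valid $G$.

*A coloring.* Let $I$ be the first $\min\{m,bn^2+3\}$ positions. For an initial segment $D$ of a list and a position $i\in I$, put

$$D_i=\{e\in[n]^2:(e,i)\in D\}.$$

Let $\mathcal F$ be the family of these sets over all $\gamma$ and all lengths $m+2\le N<m+2+n^2$. For fixed $(\gamma,N,i)$ the sets are nested. Hence, for large $n$,

$$|\mathcal F|\le C_0n^2\cdot n^2\cdot(bn^2+3)(n^2+1)\le n^9.$$

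Color the vertices red or blue independently and uniformly. Call an edge *crossing* if its endpoints have different colors. A set containing a loop never consists entirely of crossing edges. A loopless edge set touching $\nu$ vertices contains an undirected forest with at least $\nu/2$ edges, so it is entirely crossing with probability at most $2^{-\nu/2}$.

By a union bound, with probability at least $1-1/n$, every entirely crossing member of $\mathcal F$ touches fewer than $20\log n$ vertices. Each such member then has at most $400\log^2 n$ edges. With probability tending to one, both color classes also have size at least $n/3$. Fix a coloring with both properties, a red $s$, and a blue $t$.

*The adversary.* Initially, all $m$ edge positions are *free*. The positions of $s$, $t$, and generated tokens count as fixed. Simulate at most $T+1$ calls, stopping at HALT. In each call, walk down the relevant list and treat a pair $(\gamma',i)$ as follows.

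- If $i$ is fixed, select the pair exactly when position $i$ holds $\gamma'$.
- If $i$ is free and $\gamma'$ is a noncrossing edge, fix position $i$ to $\gamma'$ and select the pair.
- Otherwise skip the pair.

Stop after $b$ selections or at the end of the list. Pass the selected pairs to $h$ and append its output.

Consider any completion of the input in which no remaining free position $i$ receives an edge $e$ such that $(e,i)$ was walked over. In this completion, the pairs of each walked segment that occur in the context are exactly the selected ones. In particular, a noncrossing edge assigned to a position was never skipped there earlier, since that encounter would have fixed the position. All selected sets are therefore valid, and the completion has the simulated rollout.

*Two completions.* At most $b(T+1)$ edge positions were fixed. By Equation (8), three positions $i_1,i_2,i_3\in I$ remain free. No noncrossing edge was walked over at any free position. Filling all free positions with $(s,s)$ thus gives a permitted completion. It has no crossing edge, so it is a no-instance.

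For each walked segment $D$, the set $D_{i_1}$ is an entirely crossing member of $\mathcal F$. Together these sets contain at most

$$400(T+1)\log^2 n<2n^2/9$$

edges. There are at least $2n^2/9$ red-to-blue pairs, so some such pair $(u,v)$ belongs to none of them. Put $(u,v)$ at $i_1$, $(s,u)$ at $i_2$, $(v,t)$ at $i_3$, and $(s,s)$ at the other free positions. This is a permitted completion and a yes-instance.

The two inputs have the same rollout through HALT and different correct answers, a contradiction. □

Theorems 4, 5, and 10 give Equation (1), and Proposition 11 gives Equation (2). Comparing them yields the following.

**Corollary 12.** *Let $n\to\infty$ and $m\ge1$.*

(a) *If $m=\omega(n^{3/2})$ and $m\le n^2/(1800\log^2 n)$, then $c_{0,1}(n,m)=(1+o(1))m$.*

(b) *If $m=\omega(n^2\log\log n/\log^2 n)$, then $c_{0,1}(n,m)=o(m)$.*

(c) *For every $m$, the ratio of $c_{0,1}(n,m)$ to $\min\{m,n^2/\log^2 n\}$ is $\Omega(1)$ and $O(\log\log n)$.*

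## 10 A Polynomial Saving from One Prefix Bit

In this section we drop self-consistency. We also require split invariance only on contexts that arise from legal inputs, as in the input-doubling construction of Tomlinson et al. (2026, Proposition 5.4). The preceding constructions needed neither relaxation.

**Theorem 13.** *Under this convention, a $(1,1)$-BAPO-CoT with an alphabet of size $O(n^2)$ decides reachability in $O(n^{7/4})$ tokens, for every $m$.*

*Proof.* We first add an instruction that tests whether $E$ meets $P\times Y$, for nonempty vertex lists $P,Y$ held in memory. It emits a *marker*, writes the members of $P$ and $Y$ in tokens with designated control states, and emits a *question*. The next token is to store the answer. This takes $O(|P|+|Y|)$ tokens.

A program with this instruction determines an intended rollout on every input. A prefix of that rollout containing a marker also contains the whole input, so it determines the entire rollout. On such a prefix, let $f$ output the answer to the test begun by its last marker. On other prefixes, let $f=0$.

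Suppose the context ends in a question. There are two cases.

- If the suffix contains a marker, it contains both lists of the current test. Give score one to input edges in $P\times Y$ and zero to everything else. The suffix oracle answers from the retrieved token and the input edges in the suffix.
- Otherwise, the current marker is the last marker of the prefix. The suffix oracle copies the prefix bit.

Both cases give the correct answer for every valid $G$. All other steps use Lemma 2 and ignore the prefix bit.

Bounded $n$ is covered by Theorem 4. For large $n$, run the two-quota search with

$$W=K=r=2^{\lceil(\log n)/4\rceil},\qquad Q=\lceil\sqrt n\,\rceil.$$

These parameters satisfy Equation (5). To implement List, test the packet against the open columns of the strip. Whenever a rectangle contains an edge and is not a single pair, halve its sides and recurse on the at most four nonempty parts. If the call returns $\ell$ edges, each depth $1\le d\le\log r$ has at most $4\ell$ tests, each of cost $O(r/2^d)$. The call therefore costs $O(r+r\ell)$.

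Split each $Z_\sigma$ in list order, at cost $O(|Z_\sigma|+1)$. By Lemmas 6 and 7, splitting costs $O(nq)=O(n^{7/4})$ overall, and the number of packets is at most

$$nq/r+(n/K+1)q=O(n^{3/2}).$$

Also $|H|\le2nQ=O(n^{3/2})$. All calls to List thus cost $O(rn^{3/2})=O(n^{7/4})$. Equation (6) contributes another $O(n^{7/4})$. □

Proposition 11 holds under the same convention. On dense inputs, one unrestricted prefix bit therefore saves a factor of $n^{1/4-o(1)}$ over every machine with no prefix bits and constant attention bandwidth.

## 11 Discussion

### 11.1 Why density changes the answer

Below a constant times $n^2/\log^2 n$ edge tokens, an adversary can force a zero-prefix machine to retrieve all but two of them. At higher densities it becomes cheaper to certify that edges are absent than to read those that are present. The two quotas make such certification possible in batches, even when reachability is discovered one vertex at a time.

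### 11.2 Limitations

A factor of $\log\log n$ remains between Theorem 10 and Proposition 11. In our construction, it arises because naming a row inside its band costs $\Theta(\log\log n)$ bits. We do not know whether this factor is necessary. For growing $m=O(n^{3/2})$, we place the leading constant between one and two without determining it. We do not claim that the exponent $7/4$ is optimal.

All results concern the oracle model. They use exact scores, exact positions, and machines that depend on $(n,m)$. The dense savings are asymptotic and require very large $n$. We make no claim that trained transformers implement these constructions.

## References

Anonymous. One retrieved token per step is enough: Tight linear chain-of-thought complexity for directed reachability. Manuscript under review for ICLR 2027, 2026.

V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradzhev. On economical construction of the transitive closure of a directed graph. *Soviet Mathematics Doklady*, 11(5):1209–1210, 1970.

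Ben Bals, Matei Tinca, and Yasamin Nazari. Reachability with subquadratic cut queries on directed graphs. arXiv:2607.26630, 2026.

Pablo Barceló, Alexander Kozachinskiy, and Tomasz Steifer. Ehrenfeucht-Haussler rank and chain of thought. arXiv:2501.12997, 2025.

Timothy M. Chan. Speeding up the Four Russians algorithm by about one more logarithmic factor. In *ACM-SIAM Symposium on Discrete Algorithms*, pp. 212–217, 2015.

Joseph Cheriyan and Kurt Mehlhorn. Algorithms for dense graphs and networks on the random access computer. *Algorithmica*, 15:521–549, 1996.

Kasper Green Larsen and Ryan Williams. Faster online matrix-vector multiplication. In *ACM-SIAM Symposium on Discrete Algorithms*, 2017. arXiv:1605.01695.

Yanhong Li, Anej Svete, Ashish Sabharwal, and William Merrill. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697, 2026.

William Merrill and Ashish Sabharwal. The expressive power of transformers with chain of thought. In *International Conference on Learning Representations*, 2024.

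Tobias Schnabel, Kiran Tomlinson, Adith Swaminathan, and Jennifer Neville. Lost in transmission: When and why LLMs fail to reason globally. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2505.08140.

Thomas H. Spencer. Time-work tradeoffs for parallel algorithms. *Journal of the ACM*, 44(5):742–778, 1997.

Kiran Tomlinson, Tobias Schnabel, Adith Swaminathan, and Jennifer Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. In *International Conference on Machine Learning*, 2026. arXiv:2602.02909v2.
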